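# On the Hardness of Reasonable and Forced Goal Orderings: A Proof with One Extra Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Koehler and Hoffmann (2000) introduced the *forced* and the *reasonable* ordering between goals and showed that both are PSPACE-hard to decide for propositional STRIPS. This paper gives one short proof for both results. We take the usual STRIPS encoding of a Turing machine and add a single action, which has no preconditions and deletes nothing. No earlier complexity result is needed, and the hardness holds even for non-trivial orderings. We also revisit their theorem that the heuristic ordering is sound in those states that satisfy a certain condition on preconditions. Under the same condition, one minimal-counterexample argument replaces the three lemmas of the original proof.

## 1. Introduction

A planner facing several goals can save much work if it knows which of them to achieve first. Koehler and Hoffmann (2000) made this idea precise. A goal $B$ is *forced* before a goal $A$ if achieving $A$ first puts $B$ out of reach. It is *reasonably* ordered before $A$ if, once $A$ has been achieved first, $B$ cannot be reached without undoing $A$. Their central theoretical result (their Theorems 1 and 2) is that both relations are PSPACE-hard to decide. This result is the reason why they turn to approximations.

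We ask how little is needed to prove it. The published reductions replace the initial state and add a start-up mechanism, which is meant to leave exactly one state in which $A$ has just been achieved. It turns out that these states need not be controlled at all. To refute an ordering, one suitable state is enough. To establish an ordering, it is enough that $B$ is unreachable altogether. We can therefore make $A$ available for free, at any time, and leave everything else alone. The construction is small enough that we can carry it out directly from the definition of PSPACE.

Section 2 recalls the two orderings and proves the hardness theorem. Section 3 shortens the longest argument in the same paper, the conditional soundness of the heuristic ordering (their Lemmas 2 to 4 and Theorem 5). Section 4 compares our proofs with earlier ones and says which ideas are borrowed. Section 5 closes with the limits of the approach.

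## 2. Goal Orderings and their Complexity

The definitions are those of Koehler and Hoffmann (2000). All sets are finite.

**Definition 1 (States and Actions)** *A state is a set of atoms. A STRIPS action $o$, written*

$$pre(o) \longrightarrow \text{ADD } add(o) \text{ DEL } del(o),$$

*consists of three sets of atoms with $add(o) \cap del(o) = \emptyset$. It is* applicable *in a state $s$ if $pre(o) \subseteq s$, and it then turns $s$ into $(s \cup add(o)) \setminus del(o)$. An inapplicable action leaves $s$ unchanged.*

Given an action set $\mathcal{O}$ and an initial state $\mathcal{I}$, a state is *reachable* if some sequence over $\mathcal{O}$ leads to it from $\mathcal{I}$. We write $\mathcal{O}_A$ for the set of actions in $\mathcal{O}$ that do not delete the atom $A$.

**Definition 2 (Generic State)** *Let $A$ and $B$ be atoms. A state $s$ is* generic *for $(A, \neg B)$ if $B \notin s$ and $s$ results from a reachable state by an applicable action that adds $A$.*

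Koehler and Hoffmann write $s_{(A,\neg B)}$ for such a state. Their formula leaves the applicability of the last action implicit, but their wording and the proof of their Lemma 4 require it. The present section is valid with or without this requirement.

**Definition 3 (Forced and Reasonable Ordering)** *The forced ordering $B \leq_f A$ holds if no sequence over $\mathcal{O}$ leads from a generic state for $(A,\neg B)$ to a state containing $B$. The reasonable ordering $B \leq_r A$ holds if no sequence over $\mathcal{O}_A$ does so. An ordering is* trivial *if there is no generic state.*

The problems F_ORDER and R_ORDER take $\mathcal{O}$, $\mathcal{I}$, $A$ and $B$ as input. They ask whether $B \leq_f A$ and whether $B \leq_r A$, respectively.

**Theorem 1** *For propositional STRIPS,* F_ORDER *and* R_ORDER *are* PSPACE-*hard. This remains true for inputs in which no action deletes $A$ and a generic state exists.*

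**Proof:** Let $L \in$ PSPACE and let $w$ be a word. Take a deterministic one-tape Turing machine $M$ that decides $L$, does not start in its rejecting state, and on input $w$ stays within the cells $1, \ldots, m$, where $m$ is a fixed polynomial in $|w|$.

We identify a configuration with control state $q$, head position $i$ and tape $a_1 \ldots a_m$ with the set of atoms

$$\{q,\ head(i),\ cell(1,a_1), \ldots, cell(m,a_m)\}.$$

Let $\mathcal{I}$ be the start configuration on $w$, let $B$ be the rejecting control state, and let $A$ be a new atom. For each transition $(q,a) \mapsto (q',a',d)$ of $M$, where $d = \pm 1$, and each $i$ with $i,\, i+d \in \{1,\ldots,m\}$, the set $\mathcal{O}$ contains a *machine action* with

$$pre = \{q,\ head(i),\ cell(i,a)\}, \qquad add = \{q',\ head(i+d),\ cell(i,a')\}, \qquad del = pre \setminus add.$$

The only other action in $\mathcal{O}$ is

$$o_A: \quad \emptyset \longrightarrow \text{ADD } \{A\} \text{ DEL } \emptyset.$$

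The construction takes polynomial time. No action deletes $A$, and applying $o_A$ to $\mathcal{I}$ shows that $\mathcal{I} \cup \{A\}$ is a generic state.

In each configuration of the run of $M$ on $w$, the only applicable machine action is the one that produces the next configuration, and there is none once $M$ has halted. Machine actions do not mention $A$, and $o_A$ mentions nothing else. Hence the reachable states are the configurations of the run, each with or without $A$.

- If $w \in L$, the run never enters the rejecting state, so no reachable state contains $B$. Every state reached from a generic state is reachable, so both orderings hold.
- If $w \notin L$, the run leads from the generic state $\mathcal{I} \cup \{A\}$ to a state containing $B$, without deleting $A$. So neither ordering holds.

Thus the same map reduces $L$ to F_ORDER and to R_ORDER. ∎

The Turing machine serves only to make the proof independent of other results. Koehler and Hoffmann start instead from PLANSAT, the problem of whether a STRIPS instance $(\mathcal{O}, \mathcal{I}, \mathcal{G})$ has a reachable state containing the goal set $\mathcal{G}$. This problem is PSPACE-complete (Bylander, 1994), and hence so is its complement. From that starting point, the whole argument reads as follows.

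> Take new atoms $A$ and $B$, keep $\mathcal{I}$, and add the actions $o_A$ and $o_G: \mathcal{G} \longrightarrow \text{ADD } \{B\} \text{ DEL } \emptyset$. If the instance has a solution, then this solution followed by $o_G$ achieves $B$ from the generic state $\mathcal{I} \cup \{A\}$ without deleting $A$, so neither ordering holds. If it has none, then $o_G$ never becomes applicable, because the new actions change no old atom. So $B$ is unreachable and both orderings hold.

## 3. The Conditional Soundness of the Heuristic Ordering

In view of Theorem 1, Koehler and Hoffmann approximate $\leq_r$ by a relation $\leq_h$ that is computed from the actions alone. We recall its definition. Throughout this section, some action adds $A$. The starting point is the set of atoms that every such action deletes,

$$\mathsf{F}^A_{DA} := \bigcap_{o \in \mathcal{O},\ A \in add(o)} del(o).$$

By Definition 2, this set is disjoint from every generic state.

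**Definition 4 (Possibly Achievable Atom)** *An atom is* possibly achievable *with an action set $\mathcal{O}'$ if it is added by some $o \in \mathcal{O}'$ such that each precondition of $o$ is also added by an action in $\mathcal{O}'$.*

For a set of atoms $\mathsf{F}$, let $\mathcal{O}[\mathsf{F}] := \{o \in \mathcal{O}_A \mid pre(o) \cap \mathsf{F} = \emptyset\}$. The fixpoint computation of Koehler and Hoffmann (their Figure 1) starts with $\mathsf{F} = \mathsf{F}^A_{DA}$. It keeps removing atoms from $\mathsf{F}$ that are possibly achievable with the current $\mathcal{O}[\mathsf{F}]$, until no such atom is left. It returns the final set $\mathsf{F}^*$ together with $\mathcal{O}^* := \mathcal{O}[\mathsf{F}^*]$. We only use two properties of the result: $\mathsf{F}^* \subseteq \mathsf{F}^A_{DA}$, and no atom of $\mathsf{F}^*$ is possibly achievable with $\mathcal{O}^*$.

**Definition 5 (Heuristic Ordering)** *$B \leq_h A$ holds if $B$ is not possibly achievable with $\mathcal{O}^*$.*

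The next statement is their Theorem 5, with its hypothesis unchanged.

**Theorem 2** *Let $s$ be a generic state for $(A, \neg B)$ such that*

$$pre(o) \cap s = \emptyset \quad \text{for every } o \in \mathcal{O}_A \text{ that adds an atom of } \mathsf{F}^A_{DA} \cup \{B\}. \qquad (*)$$

*If $B \leq_h A$, then no sequence over $\mathcal{O}_A$ leads from $s$ to a state containing $B$.*

**Proof:** Let $X := \mathsf{F}^* \cup \{B\}$. No atom of $X$ lies in $s$, and none is possibly achievable with $\mathcal{O}^*$. Suppose that some sequence over $\mathcal{O}_A$ leads from $s$ to a state containing an atom of $X$, and let $\langle o_1, \ldots, o_n \rangle$ be a shortest one. Then $n \geq 1$, each $o_i$ is applicable where it is executed, all states before the last are disjoint from $X$, and $o_n$ adds some $f \in X$.

Consequently, no $o_i$ has a precondition in $\mathsf{F}^*$, so all $o_i$ belong to $\mathcal{O}^*$. By $(*)$, no precondition of $o_n$ lies in $s$, so each of them was added by an earlier $o_i$. Hence $f$ is possibly achievable with $\mathcal{O}^*$, a contradiction. ∎

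If $B$ is omitted from $X$ and from $(*)$, the assumption $B \leq_h A$ is not needed. The same lines then show that all atoms of $\mathsf{F}^*$ stay false along every sequence over $\mathcal{O}_A$ from $s$, which is their Lemma 4.

As Koehler and Hoffmann point out, $\leq_h$ can be wrong when $(*)$ fails. For a small example, take $\mathcal{I} = \{C\}$ with the actions $o_A$ and $\{C\} \longrightarrow \text{ADD } \{B\} \text{ DEL } \emptyset$. No action adds $C$, so $B \leq_h A$. Yet $B$ is one step away from the generic state $\{A, C\}$.

## 4. Summary and Comparison to Earlier Proofs

Both theorems are due to Koehler and Hoffmann (2000), and our contribution lies in the proofs. The only other proof of hardness for these orderings that we know of is by Hoffmann, Porteous, and Sebastia (2004, Theorem 5). They extend reasonable orderings to landmarks, reuse the construction of Koehler and Hoffmann, and add membership in PSPACE. Figure 1 shows what each construction adds to the underlying STRIPS instance.

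| construction | new atoms | new actions | new delete effects | initial state |
|---|---|---|---|---|
| Koehler and Hoffmann, forced | 3 | 3 | 2 | replaced |
| Koehler and Hoffmann, reasonable; Hoffmann et al. | 4 | 3 | 2 | replaced |
| Section 2, both orderings, from PLANSAT | 2 | 2 | 0 | kept |
| Section 2, both orderings, from the machine encoding | 1 | 1 | 0 | kept |

Figure 1: The additions made by the hardness constructions.

The main saving is that we need no claim about the uniqueness of the generic state. This claim is delicate, and the original reductions overlook one case. The reduction for forced orderings starts in a new initial state $\{C\}$ and uses $o_G$ together with

$$o_{I_1}: \{C\} \longrightarrow \text{ADD } \{A\} \text{ DEL } \{C\}, \qquad o_{I_2}: \{A\} \longrightarrow \text{ADD } \mathcal{I} \text{ DEL } \{A\}.$$

An original action without preconditions can be applied before $o_{I_2}$ has installed $\mathcal{I}$. Let $\mathcal{I} = \{x\}$ and $\mathcal{G} = \{x,y\}$, and let the only original action be $o: \emptyset \longrightarrow \text{ADD } \{y\} \text{ DEL } \{x\}$. This instance is unsolvable, so the ordering ought to hold. However, $\langle o, o_{I_2}, o_G \rangle$ achieves $B$ from the generic state $\{A\}$. The same example affects their reduction for reasonable orderings. The slip is easy to repair by putting a new atom into $\mathcal{I}$ and into the preconditions of all original actions. In Section 2 the issue does not arise, because there is no start-up phase.

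Several of our ingredients are borrowed. The simulation of space-bounded Turing machines by STRIPS actions goes back to Bylander (1994), and the version with one action per transition and tape cell is standard course material (e.g., Helmert, 2009). The reduction from unsolvability and the action $o_G$ come from Koehler and Hoffmann. So does the use of an action set that never deletes $A$, which appears in their proof for reasonable orderings. What we add is the observation that a freely achievable $A$ makes the start-up mechanism unnecessary.

The original proof of Theorem 2 introduces a recursive notion of achievability and relates it to plans and to possible achievability in two lemmas. A third lemma runs an induction on plan length that also follows the iterations of the fixpoint computation. Our proof treats $B$ as one more member of the false set and uses only the stopping condition of that computation. Looking at the first action that makes an atom true is a standard device, and Koehler and Hoffmann argue in a similar way for their Theorem 3.

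## 5. Outlook

The hardness proof carries over to variants of the two orderings. It only requires that the ordering holds when $B$ is unreachable, and that it fails when $B$ can be reached from $\mathcal{I} \cup \{A\}$ without deleting $A$. It is unaffected, for example, if generic states must be reached without $B$ ever having been true, as in Hoffmann et al. (2004).

As in the earlier reductions, the instances in which the ordering holds are unsolvable planning problems. Hardness under a promise of solvability or invertibility is a separate question, which we have not treated here.
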